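# Quantum algorithms for tensor problems without a guiding state

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a quantum algorithm for planted kXOR and noisy rank-one tensor completion that needs neither a Kikuchi matrix nor a guiding state. For an order-$k$ tensor on $N$ variables with $m$ observed entries of bias $\rho$, define the level $L$ by $C_k\rho^2mL^{k/2-1}=N^{k/2}$, where $C_k$ is explicit ($C_3=6$, $C_4=48$). The algorithm achieves detection and strong recovery in time $N^{O(1)}(N/L)^{(1/4+\epsilon)L}$, for every $k\ge3$ and every $L=o(N)$. This improves on Fontana *et al.* (2025) and on Schmidhuber and Hastings (2026) in three ways. It removes their $\ell^{O(\ell)}$ overhead at level $\ell$, it extends the range of levels from about $\sqrt N$ to $o(N)$, and it proves recovery for asymmetric tensors. For $k=4$ and constant level, we also show that the usual Kikuchi test needs level at least $4L$, so our leading exponent is about one sixteenth of that of the classical power method. The main tool is a quantum procedure for long matrix products whose cost is controlled by second moments alone.

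## 1 Introduction

### 1.1 Motivation

Inference on spiked tensors is one of the few unstructured tasks for which a superquadratic quantum speedup is known. We study its sparse version. There is a hidden vector $\vec z\in\{\pm1\}^V$, where $V=V_1\cup\dots\cup V_k$ and $N=|V|$, and a family $\mathcal C$ of clauses. There are two models:

- **Symmetric tensors (planted kXOR).** Here $V_1=\dots=V_k=[n]$, $N=n$, and $\mathcal C$ consists of all $k$-subsets.
- **Asymmetric tensors.** Here the modes $V_a$ are disjoint sets of size $n$, $N=kn$, and a clause has one element from each mode.

The input consists of $m\le|\mathcal C|$ independent observations $(S,\sigma)$. The clause $S\in\mathcal C$ is uniform, and the sign $\sigma$ has mean $\rho z_S$, where $z_S=\prod_{v\in S}z_v$ and $\rho$ is known. Call $\vec x$ *equivalent* to $\vec z$ if $x_S=z_S$ for all $S\in\mathcal C$. The tasks are to

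- distinguish the input from a null input, whose signs are unbiased **(detection)**;
- output a vector within Hamming distance $o(n)$ of one equivalent to $\vec z$ **(strong recovery)**;
- output a vector equivalent to $\vec z$ **(exact recovery)**.

### 1.2 The Kikuchi method and quantum algorithms

The Kikuchi method [2, 5] looks for a large eigenvalue of a matrix $\mathcal K_\ell$ of dimension $\binom n\ell$. Hastings [2] and Schmidhuber *et al.* [3] obtained a quartic quantum speedup by applying amplitude amplification to a guiding state. Preparing that state costs a factor $\ell^{\ell/2}$ in [3].

Fontana *et al.* [1] reduced this factor, obtaining the runtime
$$O(mn^{\ell/4})\cdot(\ell/k)^{\ell/2}\cdot\operatorname{polylog}n$$
for even $k$ and $\ell=o(\sqrt n)$. They proved recovery for symmetric tensors and detection for asymmetric ones. They left asymmetric recovery open.

The strongest result we know of is due to Schmidhuber and Hastings [4]. In the symmetric model, they show that $m\ge C\rho^{-2}n^{k/2}/\ell^{k/2-1}$ suffices for every $k$, with no logarithmic loss and an unspecified constant $C$. Their quantum algorithm uses
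$$\tilde O\Big(\tbinom n\ell^{1/4}\,\ell^{O_k(\ell)}\,n^{O_k(1)}\Big)$$
gates and requires $\ell^2\log n=o(n)$. This bound gives a quartic speedup when $\ell=n^{o(1)}$.

For dense Gaussian tensors, Hastings [6] proposed further speedups. Relative to the best norm bounds, they depend on an unproved estimate for the density of states.

### 1.3 Summary of contributions

Let $r=\lfloor k/2\rfloor$. Let $\nu=1$ for even $k$ and $\nu=2$ for odd $k$, and put $h=\nu r$. Define
$$U=\frac{(k-1)!}{(r-1)!\,r!}\binom{k-1}{r}^{\nu-1},\qquad \kappa=\frac{h^h}{(h-1)^{h-1}},\qquad C_k=\frac k\nu\,(U\kappa)^{1/\nu}.$$

**Theorem 1.** *Fix $k\ge3$ and $\epsilon>0$. In either model, suppose that $\rho^2m/n\to\infty$, and define $L$ by*
$$C_k\,\rho^2m\,L^{k/2-1}=N^{k/2}.$$
*There is a quantum algorithm on $n^{O(1)}$ qubits that achieves detection and strong recovery with probability $1-o(1)$, in time*
$$n^{O(1)}\,(N/L)^{(1/4+\epsilon)L}.$$
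*It achieves exact recovery if $\rho^2m\ge Cn\log n$. The constant $C$ and the implied constants depend only on $k$ and $\epsilon$.*

**Removal of the overhead.** At level $\ell=n^\delta$, the Kikuchi dimension is about $n^{(1-\delta)\ell}$, while the bound of [1] is about $n^{(1/4+\delta/2)\ell}$. That speedup degrades with $\delta$ and disappears at $\delta=1/2$. Theorem 1 gives essentially the fourth root of the dimension at every sublinear level. Its hypothesis $\rho^2m/n\to\infty$ just says that $L=o(N)$, and $\rho$ may tend to zero.

**A smaller, explicit level.** For $k=4$ we have $L=N^2/(48\rho^2m)$. Section 5 shows that, for even $k$ and constant level, the test used in [1, 3, 5] needs $\ell\ge4^{2/(k-2)}L$. The leading exponent therefore improves even where the overhead is negligible.

**Recovery for asymmetric tensors.** One proof covers both models and both parities of $k$. This gives the quantum recovery guarantee that is missing from [1], although by a different algorithm.

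The degree of our polynomial prefactor is large. The improvement is asymptotic, and we do not improve the finite-size resource estimates of [1].

### 1.4 Classical algorithms and related techniques

Our estimator is a sum over hypergraphs of bounded width, made self-avoiding by color coding [11]. This follows Hopkins and Steurer [12], Li [8] and Mao [9]. Mao's classical algorithm takes time $n^{D+O(1)}$ for $D\le0.1\log n/\log\log n$, and its stated condition gives $D=512L$ at $k=4$. Its stated constant improves faster with $k$ than ours, and we claim no advantage over it in that range for very large $k$.

Babakhani *et al.* [7] enumerate short even covers. Gupta *et al.* [10] speed up Kikuchi detection quadratically for large $k$. Our smaller level may help classical algorithms too, so we do not claim a more than quartic separation from the best classical method.

The quantum subroutine encodes a recursion as a linear system, as in [13]. Its analysis is the argument behind the effective spectral gap lemma [14], which has also been used to solve linear systems beyond the condition number [15, 16]. Pairing clauses for odd $k$, and charging for variables that a walk revisits, both appear in [4]. Our trees of clauses are suggested by the normal forms for heaps of pieces [17].

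## 2 Quantum algorithm

### 2.1 Notation and useful approximations

Fix $\epsilon\in(0,1)$. We work at a level $\ell=kc$ that is at least a constant $\ell_0$, and assume that
$$\Lambda=N/\ell\to\infty.$$
Constants $\gamma,p,R,\ell_0$ are chosen in this order, depending only on $k$ and $\epsilon$. Implied constants may depend on all of them unless stated otherwise. Logarithms are natural and $n$ is large.

We often use that $2^{O(\ell)}$ and $(\log\Lambda)^{O(\ell)}$ are both $\Lambda^{o(\ell)}$, and that $h-1=\nu(k/2-1)$. Elements of $V$ are called *labels*.

### 2.2 Tensor model

Until Section 4.3 we use the Poisson model of [1, 3]. A tensor of intensity $q$ has independent entries
$$T_S=z_S\Xi_S,\qquad \Xi_S\sim\mathrm{Skellam}\big(\tfrac{1+\rho}2q,\tfrac{1-\rho}2q\big),\qquad S\in\mathcal C.$$
Write $\tilde T_S=T_S/(\rho q)$, and set $\tilde T_S=0$ for $S\notin\mathcal C$.

We are given $\nu$ *walk tensors* of intensity $q\le1$. We are also given three tensors $T^{\rm in},T^{\rm out},T^{\rm boost}$ of intensity $q_0=\Theta(q)$. All of them are independent. We assume that
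$$C_k\,\rho^2\,\nu q|\mathcal C|\,\ell^{k/2-1}/N^{k/2}\longrightarrow\gamma>1.\tag{1}$$

The cumulants of $\Xi_S$ are alternately $\rho q$ and $q$, so all its moments are nonnegative. Moreover $\mathbb E\,\Xi_S^2=q(1+\rho^2q)$, and $\mathbb E\,\Xi_S^a\le q+O(q^2)$ for fixed $a\ge3$. By (1), $\rho q\le\sqrt{\rho^2q}\to0$. Thus, when $z_S=1$, the walk tensors satisfy
$$\mathbb E\tilde T_S=1,\qquad0\le\mathbb E\tilde T_S^a\le\tau^{a-1}\quad(1\le a\le4R),\qquad\tau=\frac{1+o(1)}{\rho^2q}=\Theta(n^{k/2}\ell^{k/2-1}).\tag{2}$$
The three other tensors have normalized second moment $\tau_0=\Theta(\tau)$.

### 2.3 Overview of algorithm

A register of $\ell$ labels is filled with random clauses, performs a long random walk, and is emptied again. We multiply the tensor entries that it meets and average over the walk. If a few initial labels $u$ are prescribed, the average $P_u$ is correlated with $z_u$.

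We estimate $P_u$ quantumly. The cost is governed by the norms of the partial averages over the past and over the future. One of these norms is about $\Lambda^{\ell/4}$ at the start of the walk, and the other is about $\Lambda^{\ell/4}$ at its end. Under (1) they are never large at the same time, which gives the exponent $1/4$. A classical decoder then recovers $\vec z$ from the values $P_u$.

### 2.4 Evaluating a weighted program

A *weighted program* has registers $Y_0,\dots,Y_J$. Each is uniform on a finite set, and the first and last sets are singletons. Step $j$ draws a uniform seed $\xi$ and computes a real weight $W_j(Y_{j-1},\xi)$. It then applies a bijection $(Y_{j-1},\xi)\mapsto(Y_j,\xi')$ and discards $\xi'$.

All sets are products of integer ranges. We require that $J$, and the circuit sizes of the weights, the bijections and their inverses, are polynomial in $n$. Define
$$P=\mathbb E[W_1\cdots W_J],\qquad f_j=\mathbb E[W_1\cdots W_j\mid Y_j],\qquad g_j=\mathbb E[W_{j+1}\cdots W_J\mid Y_j].$$
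Norms of these functions are $L^2$ norms under the uniform measure.

**Proposition 2.** *Let $|W_j|\le D$, and let $A,B,D\ge1$ and $0<\delta<1$ be given. There is a quantum algorithm running in time $B\cdot\mathrm{poly}(n,D,A,1/\delta,\log B)$ with the following guarantee. If $\|f_j\|\le A$ and $\|g_j\|\le B$ for all $j$, it estimates $P$ to within $\delta$ with probability at least $1-\delta$. The degrees in $D$, $A$ and $1/\delta$ are absolute constants, and the number of qubits is $\mathrm{poly}(n,\log(ABD/\delta))$.*

*Proof.* Identify a function on a set $\Omega$ with the vector of its values divided by $\sqrt{|\Omega|}$. Let $M_j$ be the operator that appends the uniform superposition over $\xi$, multiplies by $W_j$, applies the bijection, and projects $\xi'$ onto the uniform superposition. This description gives a block-encoding of $M_j/D$. We have
$$f_j=M_jf_{j-1},\qquad g_{j-1}=M_j^\intercal g_j,\qquad f_0=g_J=1,\qquad f_J=g_0=P.$$

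Define $H(x_0,\dots,x_J)=(x_j-M_jx_{j-1})_{j=1}^J$. With a clock register, we obtain a block-encoding of $H/(D+1)$. Put $f=(f_0,\dots,f_J)$ and $g=(g_1,\dots,g_J)$, and let $e_0,e_J$ be the basis vectors of the two end layers. Then
$$Hf=0,\qquad H^\intercal g=e_J-Pe_0,$$
where the second identity is a telescoping sum.

Write $\sqrt{H^\intercal H}/(D+1)=\sin\Theta$. For independent uniform $a,a'\in[d]$, set
$$Q=\mathbb E\cos\big(2(a-a')\Theta\big)=\Big(\frac{\sin d\Theta}{d\sin\Theta}\Big)^2.$$
The operator $\cos(2j\Theta)$ is, up to sign, a Chebyshev polynomial in $\sin\Theta$. It is block-encoded by $2j$ alternating uses of the block-encoding and its inverse, separated by reflections [18]. A Hadamard test for an entry of $Q$ therefore costs $O(d)$ such uses.

Since $Q\succeq0$ and $Qf=f$, we have $\langle e_0,Qe_0\rangle\ge\|f\|^{-2}$. Also $\|QH^\intercal\|\le(D+1)/d$. Hence
$$\left|\frac{\langle e_0,Qe_J\rangle}{\langle e_0,Qe_0\rangle}-P\right|\le\frac{(D+1)\|f\|^2\|g\|}{d}.$$
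This is at most $\delta/2$ for some $d=O(DJ^{3/2}A^2B/\delta)$. Since $|P|\le A$, a number of tests polynomial in $J$, $A$ and $1/\delta$ estimates the ratio to within $\delta/2$, with the required probability. ∎

No spectral gap is needed, and neither is a bound on the operator norm of a product of the $M_j$.

### 2.5 Construction of the walk

A *gate* has $k$ ports, numbered $1,\dots,k$. A *unit* is defined as follows.

- For even $k$, it is one *head* gate with an entry port, $r-1$ reservoir ports and $r$ exit ports.
- For odd $k$, the head has one further port, its *link*. The link is joined to the equally numbered port of a *tail* gate, which also has $r$ reservoir ports and $r$ exit ports.

A unit thus has $h$ exits and $h-1$ reservoir ports. For a given entry number there are $U$ units.

In a *tree* of units, each exit is either a leaf or is joined to the equally numbered entry of another unit. Let $p$ be a large multiple of $k$, and put $b=(h-1)p$. A *pattern* is a tree of $p$ units with root entry numbered 1 and a marked leaf numbered 1. We also require every number to occur $b/k$ times among its reservoir ports, and $b/k$ times among its unmarked leaves.

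**Proposition 3.** *There are at least $(U\kappa)^p/p^{O_k(1)}$ patterns.*

*Proof.* By the Fuss–Catalan formula, the number of trees of $j$ units with a given root entry is
$$\frac{U^j}{(h-1)j+1}\binom{hj}j=(U\kappa)^j/j^{O_k(1)}.$$
Take $j=p/k-2$ and root entry 1. Extend the first leaf of each tree by two units, so as to reach a leaf numbered 2, and mark that leaf.

Classify the resulting trees by how often each number occurs among the reservoir ports and among the unmarked leaves. There are $p^{O_k(1)}$ classes. Choose any $k$ trees from the largest class, and shift their port numbers cyclically by $0,1,\dots,k-1$. Join the marked leaf of each tree but the last to the entry of the next. The result is a pattern, and it determines the $k$ pieces because their sizes are fixed. ∎

The register has $\ell$ slots, of which $c$ hold labels from each $V_a$. Two slots are *alike* if they draw from the same set. Each class of alike slots has size $n/\Lambda$, which is $\ell$ in the symmetric model and $c$ in the asymmetric one. A *shuffle* is a uniform permutation within each class.

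One slot of mode 1 is the *pivot*, and the other slots form the *reservoir*. A *block* is an element of $V_1\times\dots\times V_k$. Let $w=\lceil\epsilon c\rceil$, so that $kw\le2\epsilon\ell$ for large $\ell_0$. For a sequence $u=(u_1,\dots,u_w)$ of blocks, the program has three stages.

1. **Opening.** For $i=1,\dots,c$, append a uniform block $S$ and shuffle. The weight is $n^k\,1(S=u_i)$ for $i\le w$, and $\tilde T^{\rm in}_S$ otherwise.
2. **Walk.** Repeat the following step $t$ times.
   - Draw a uniform pattern, and connect the pivot to its entry.
   - Connect its reservoir ports to distinct uniform reservoir slots. A port numbered $a$ uses a slot that draws from $V_a$.
   - Give each exit and link numbered $a$ an independent uniform label from $V_a$.
   - Put the marked leaf into the pivot. Put the other leaves into the vacated slots, by a fixed matching of equally numbered ports.
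   - The *clause* of a gate is the set $S$ of labels at its ports. The weight is the product of $\tilde T_S$ over the gates. Heads use the first walk tensor and tails use the second.
3. **Closing.** Repeat $c$ times: shuffle, and discard the last block $S$ with weight $\tilde T^{\rm out}_S$.

In the opening and closing, the weight is set to zero if the register contains a repeated label. Each step just exchanges labels between the register and the seed, so it has the form required in Section 2.4.

A *wire* is one occurrence of a label, from when it is drawn (*born*) until it is absorbed. Each step of the walk creates $\nu kp/2$ wires.

### 2.6 Self-avoidance

Set
$$s=\lceil3\ell\log\Lambda/R\rceil,\qquad t=Rs,$$
and divide the walk into $R\ge2$ *windows* of $s$ steps. A wire *meets* a window if it is in the register when the window begins, or is born during it.

A *run* is a stretch of consecutive steps of the walk, with the windows truncated to that stretch. It is *admissible* if:

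- **(A1)** for each $a<R$, the wires that meet window $a$ or window $a+1$ have distinct labels;
- **(A2)** no wire meets three windows.

We keep only the walks that satisfy (A1) and use every slot in every window. The second requirement implies (A2). Let $P_u$ be the expected product of the weights, with all other walks counted as zero.

These requirements are enforced by color coding. Condition (A1) involves $s_0=\ell+\nu kps$ wires for each $a$. Draw a uniform coloring $V\to[s_0]$ at the start of window $a$, and discard it at the end of window $a+1$.

A memory of $O(s_0)$ bits records the colors seen under each current coloring, and the slots used in the current window. A step has weight zero in any of three cases:

- a color repeats;
- a window ends with an unused slot;
- the memory fails to record the current labels as having distinct colors.

Discarding a coloring carries the weight $s_0^{s_0}/s_0!\le e^{s_0}$. Averaging over the colorings therefore gives exactly the indicator of (A1).

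To keep the register uniform, each step draws its new memory at random. It carries a weight equal to the number of memory states if the draw is the correct update, and zero otherwise. The value of the resulting program is $P_u$.

We need one property of this implementation. Fix a time in the walk, together with the colorings and the memory. Then $f_j$ is an average over admissible pasts, and $g_j$ is an average over admissible futures, of the weights of Section 2.5. Each term is multiplied by a number in $[0,2^{O_k(ps)}]$ that does not depend on the tensors. We choose $R$ so large that **these multipliers are at most $\Lambda^{\epsilon\ell/2}$**.

Finally, the sign $z_v$ of a wire appears at both of its ends, unless the wire comes from $u$. Changing $\vec z$ to the all-ones vector thus multiplies $P_u$ by $z_u$, the product of the $kw$ signs at $u$. It preserves all the norms. In Section 3 we assume $\vec z=\vec 1$, so every monomial in the tensor entries has nonnegative expectation.

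## 3 Analysis of the walk

### 3.1 Second moments

Consider two runs of $j$ steps over the same stretch of time, with independent seeds. Reveal the first run and then the second, taking the gates of each step from the root down. Clauses read from different tensors count as different.

A gate is *old* if its clause has been revealed before, and *new* otherwise. Let $\omega$ be the number of old gates, and let $\mathcal A$ be the event that both runs are admissible. On $\mathcal A$, each label lies in at most $4R$ gates. By (2), the product of all gate weights then has expectation at most $\tau^\omega$ over the tensors.

Let $x_0$ and $x_j$ be the numbers of labels shared by the two initial registers and by the two final registers. Put
$$\Delta_j=\big(1+\sqrt\Lambda\,e^{-j/(2\ell)}\big)^\ell.$$
Then $\Delta_j\le2^\ell\Lambda^{\ell/2}$ always, and $\Delta_j\le2^\ell$ for $j\ge t/3$.

**Proposition 4.** *If $p$ and $\ell_0$ are large enough, the following hold.*

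*(a) For any fixed initial registers, $\mathbb E[1_{\mathcal A}\,\tau^\omega\Lambda^{x_j/2}]\le2^{O(\ell)}\Delta_j$.*

*(b) For independent uniform initial registers, $\mathbb E[1_{\mathcal A}\,\tau^\omega\Lambda^{x_0/2+x_j}]\le(\log\Lambda)^{O(\ell)}\Delta_j$.*

*Proof.* All structural statements below concern admissible runs. A wire is *stale* if its label has been revealed before on another wire. A *defect* is a stale wire of one of three kinds: an initial wire, an exit of a new gate, or a link with a new gate at one of its ends. Let $d$ be the number of defects.

**Conservation of stale wires.** By (A1), two gates of one run with the same clause are at least two windows apart. By (A2), every wire of the later gate is then born after the window of the earlier one. This gives:

**(i)** The clause of an old gate was revealed before any of its wires was born. So all its wires are stale, and no wire joins two gates with the same clause.

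Apart from links, every gate absorbs $r$ wires and emits $r$ wires. Old gates thus absorb as many stale wires as they emit, which gives:

**(ii)** Apart from links, at most $d$ stale wires are not absorbed by an old gate.

**Irregular steps are few.** Consider a step whose gates are all old, and let $\mathcal H$ be the set of clauses revealed before it. A wire born in the step is *ready* if its label lies in a clause $S\in\mathcal H$ with two properties:

- $S$ is not the clause of the gate that emits the wire;
- $S$ contains at least $r-1$ labels of the current reservoir if it is a head clause, and at least $r$ if it is a tail clause.

Every wire joining two gates of the step is ready. Call the step *regular* if no label of its gates lies in three clauses of $\mathcal H$, and no unmarked leaf is ready. Otherwise call it *irregular*. We claim that the number $\iota$ of irregular steps satisfies
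$$\iota\le(8R+1)d.\tag{3}$$

Suppose that a label lies in three distinct clauses. Its first wire touches at most two gates, so some new gate has a stale wire with this label. That wire is a defect or is counted in (ii). There are thus at most $2d$ such labels, and they affect at most $8Rd$ steps.

Any other irregular step puts a ready leaf into the reservoir. Suppose that an old gate later absorbs this leaf. By (i), the clause of that gate belongs to $\mathcal H$ and is not the emitting clause. It must therefore be the clause $S$ that made the leaf ready.

By (A2), the absorption happens in the same window or the next. By (A1), the reservoir labels of $S$ must then reach the gate on the very wires that held them when the leaf was born. Together with the leaf, these are more reservoir wires than the gate has reservoir ports. This is impossible, so the leaf is counted in (ii). This proves (3).

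**Regular steps have small weight.** Condition on the past. In a regular step, the root clause contains the label of the pivot, so there are at most two choices for it.

The root clause and the label of the marked leaf determine all the clauses and their connections. Indeed, at each gate, the labels that lie in the reservoir occupy the reservoir ports. The remaining labels, apart from the incoming one, are born there. A wire other than the marked leaf leads to another gate exactly when it is ready, and the clause of that gate is then unique.

Fix one regular step with a given root. Suppose that another has the same root, and that its marked label is not born in the first. By the rule above, it contains every gate of the first. Both have $\nu p$ gates, so they have the same gates, a contradiction. Hence there are at most $2kp$ choices of root and marked label.

It remains to assign port numbers. There are at most $\pi$ assignments per gate, where $\pi=(k-1)!$ in the symmetric model and $\pi=1$ in the asymmetric one. In both cases $k\pi|\mathcal C|\le Nn^{k-1}$. The assignment determines the pattern, the slots and the new labels. By Proposition 3 and (1),
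$$\tau^{\nu p}\,\mathbb P(\text{regular})\le p^{O_k(1)}\frac{(\tau\pi)^{\nu p}}{(U\kappa)^p\,(n/\Lambda-b)^b\,n^{\nu kp/2}}\le p^{O_k(1)}\Big(1-\frac bc\Big)^{-b}\Big(\frac{1+o(1)}\gamma\Big)^{\nu p}.\tag{4}$$
Since $\gamma>1$, we can choose $p$, and then $\ell_0$, so that (4) is at most $1/4$. This is where the constant $C_k$ is used.

**A one-step estimate.** Let $K\ge2$ be a large constant, and let $K\le\theta\le\Lambda/\log^2\Lambda$. Let $y$ be the number of stale wires in the register. With $\omega,d,\iota$ now denoting running totals, define
$$Z(\theta)=\tau^\omega K^{(8R+1)d-\iota}\,\theta^y,$$
and set it to zero once admissibility fails. We claim that one step multiplies $Z(\theta)$, in conditional expectation, by at most
$$1-\frac y{2\ell}+O\Big(\frac1{\log\Lambda}\Big).\tag{5}$$

Fix the pattern, and specify which gates are old and which newborn wires are stale. There are $O(1)$ such specifications. Reveal the slots and labels gate by gate.

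Given its incoming label, an old gate has at most $4R$ possible clauses. A head is therefore old with probability $O(\ell^{1-r}n^{r-k})$, and a tail with probability $O(\ell^{-r}n^{-r})$. After multiplication by $\tau$, these bounds become:

- $O(1)$ for a head when $k$ is even;
- $O(\Lambda^{-1/2})$ for a head and $O(\Lambda^{1/2})$ for a tail when $k$ is odd.

A newborn label is stale with probability $O(t/n)=O(\log\Lambda/\Lambda)$. Consequently:

- a unit whose gates are all old contributes $O(1)$;
- a unit with a defective link contributes $O(\Lambda^{-1/2}\log\Lambda)$;
- each defective exit contributes $O(1/\log\Lambda)$, including its factor $\theta$.

Only defective exits can increase $y$. So the steps that contain a defect contribute $O(1/\log\Lambda)$ in total. For the steps without defects there are two cases.

*The pivot is not stale.* Working down from the root and using (i), every gate is new and no newborn wire is stale. The step picks a stale reservoir wire with probability at least $y/\ell$, and $y$ then decreases. The contribution is at most $1-y/(2\ell)$.

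*The pivot is stale.* Regular steps contribute at most $1/4$, and irregular steps contribute $O(1/K)$. In any other step, a topmost new gate is a head that absorbs a stale wire. So $y$ decreases, and the contribution is $O(1/\theta)$. These implied constants do not depend on $K$. For large $K$, the total is at most $1/2\le1-y/(2\ell)$.

This proves (5).

**Iteration.** The quantity (5) is at most $e^{-y/(2\ell)}(1+O(1/\log\Lambda))$. Hence, conditionally on the past,
$$\mathbb E\,Z_{i}(\theta)\le\big(1+O(1/\log\Lambda)\big)\,Z_{i-1}\big(\max\{K,\theta e^{-1/(2\ell)}\}\big).$$
There are $O(\ell\log\Lambda)$ steps and at most $\ell$ initial defects. So a run that starts with $y_0$ stale wires contributes a factor of at most
$$2^{O(\ell)}\max\{1,\theta e^{-j/(2\ell)}\}^{y_0}.$$

Apply this to the second run, conditionally on the first. Then apply it to the first run, with $\theta=K$ and $y_0=0$. By (3), the final value of $Z(\theta)$ is at least $1_{\mathcal A}\tau^\omega\theta^{x_j}$.

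For (a), take $\theta=\sqrt\Lambda$ and use $y_0\le\ell$.

For (b), take $\theta=\Lambda/\log^2\Lambda$, so that $\Lambda^{x_j}\le\theta^{x_j}(\log\Lambda)^{2\ell}$. We have $x_0\le y_0$. Given the first run, the initial wires of the second are independently stale, each with probability $O(\log\Lambda/\Lambda)$. Therefore
$$\mathbb E\Big(\sqrt\Lambda\max\{1,\theta e^{-j/(2\ell)}\}\Big)^{y_0}\le2^{O(\ell)}\Delta_j,$$
which gives (b). ∎

The opening and closing need a simpler estimate. From now on $u$ is uniform, and expectations include both $u$ and the tensors.

**Proposition 5.** *Let $\phi$ be the function $f$ after $i$ opening steps. If two registers $X,X'$ share $x$ labels, then*
$$0\le\mathbb E[\phi(X)\phi(X')]\le2^{O(\ell)}\Lambda^{kw+x/2}.$$
*The function $g$ with $i$ closing steps remaining satisfies the same bound with $w=0$.*

*Proof.* We may assume that each register has distinct labels. Then $\phi(X)$ is the average of the block weights over a shuffle of $X$, cut into $i$ blocks. Fix the shuffle of $X$.

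Averaging over $u$ forces the first $\min(i,w)$ blocks of the two registers to agree, with a factor $n^k$ for each. Every other common block gives a factor $\tau_0$. At most $x/k$ blocks of $X$ can be common.

Consider $a$ given disjoint $k$-sets, of which $a'$ have prescribed positions. They are all blocks of the shuffled $X'$ with probability at most
$$\ell^{a-a'}k!^a/a!^k\le2^{O(\ell)}\ell^{-(k-1)a-a'},$$
where we used $\ell^a/a!\le e^\ell$. Summing over the possible sets of common blocks gives the bound
$$2^{O(\ell)}\Lambda^{kw}\big(1+\tau_0\ell^{1-k}\big)^{x/k}.$$
By (2), $\tau_0\ell^{1-k}=O(\Lambda^{k/2})$. The closing is the same calculation without $u$. ∎

### 3.2 Runtime

**Proposition 6.** *For every $\vec z$,*
$$\mathbb E[z_uP_u]\ge2^{-O(\ell)},\qquad\mathbb E[P_u^2]\le2^{O(\ell)}.$$
*Let $\delta=\Lambda^{-\epsilon\ell}$. A quantum algorithm estimates $P_u$ to within $\delta$ in time $n^{O(1)}\Lambda^{(1/4+C'\epsilon)\ell}$, where $C'$ is an absolute constant. It fails with probability at most $3\delta$, over $u$, the tensors and the measurements.*

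*Proof.* Take $\vec z=\vec1$. For the first moment, keep only the walks in which all labels are distinct. This event has probability $e^{-O(t^2/n)}\ge2^{-O(\ell)}$.

The slots are chosen independently of the labels. In each step, the first pick from a class is uniform. These picks cover the $a$ reservoir slots of a class in $a$ steps with probability $a!/a^a\ge e^{-a}$. So every slot is used in every window with probability at least $e^{-R\ell}$. This proves the first bound.

For the second moments, we use the following consequence of (2). Fix at most $c$ blocks, and draw at most $c$ further blocks independently. If $a$ of the new blocks have the same label set as a fixed one, then
$$\mathbb E\,\tau_0^{a}\le(1+k!\,c\,\tau_0/n^k)^c\le2^\ell.\tag{6}$$

We claim the following bounds, each up to a factor $\Lambda^{3\epsilon\ell+o(\ell)}$.

| Stage | $\mathbb E\lVert f\rVert^2$ | $\mathbb E\lVert g\rVert^2$ |
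|---|---|---|
| after $i$ opening steps | $\Lambda^{ki/2}$ | $1$ |
| after $j$ walk steps | $\Delta_j$ | $\Delta_{t-j}$ |
| closing | $1$ | $\Lambda^{\ell/2}$ |

*Opening.* The bound on $f$ is Proposition 5 with $X=X'$. For $g$, expand the square as two independent continuations. Their remaining opening weights contribute at most $2^\ell$, by (6). Whatever registers they reach, the rest contributes $2^{O(\ell)}\Delta_t=2^{O(\ell)}$, by Propositions 5 and 4(a). All colorings are averaged here, so no multiplier appears. The case $i=0$ gives $\mathbb EP_u^2\le2^{O(\ell)}$.

*Walk.* Monomials have nonnegative expectation, so we may remove the multipliers of Section 2.6 at a cost of $\Lambda^{\epsilon\ell}$. The bound on $g$ then follows from Propositions 5 and 4(a).

The function $\bar f$ obtained from $f$ in this way is invariant under shuffles of the reservoir, and it is supported on registers with distinct labels. The orbit of such a register has probability at least $2^{-O(\ell)}\Lambda^{-\ell}$. Hence, for independent uniform $X$ and $X'$,
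$$\|\bar f\|^2\le2^{O(\ell)}\Lambda^\ell\,\mathbb E_{X,X'}\big[\bar f(X)\bar f(X')\,1(X,X'\text{ lie in one orbit})\big].$$
The last expectation is over two independent runs from uniform registers, and the indicator forces $x_j=\ell$. Propositions 5 and 4(b) give the bound.

*Closing.* The bound on $g$ is Proposition 5. For $f$, let $f^*$ be its value at the end of the walk. Expand the square, use $2f^*(X)f^*(X')\le f^*(X)^2+f^*(X')^2$, and apply (6) to the discarded blocks. This gives $\mathbb E\|f\|^2\le2^\ell\,\mathbb E\|f^*\|^2$.

Now multiply the weight of each opening step by $\Lambda^{-k/4}$. Multiply the weights of $c$ steps in the middle third of the walk by $\Lambda^{k/4}$. The value $P_u$ does not change. In the middle third, both $\Delta_j$ and $\Delta_{t-j}$ are at most $2^\ell$. So at every step of the rescaled program,
$$\mathbb E\|f\|^2\le\Lambda^{4\epsilon\ell},\qquad\mathbb E\|g\|^2\le\Lambda^{\ell/2+4\epsilon\ell}.$$

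By Markov's inequality, the norm hypotheses of Proposition 2 hold with
$$A^2=2(J+1)\Lambda^{5\epsilon\ell},\qquad B=A\Lambda^{\ell/4},$$
except with probability $\delta$. Except with a further probability $\delta$, all tensor entries are at most $n^k$ in absolute value. The weights are then at most $D=n^{O(1)}\Lambda^{\epsilon\ell}$, and the entries can be looked up by circuits of polynomial size. Proposition 2 completes the proof. ∎

## 4 Recovery for tensor completion

Proposition 6 gives only an exponentially small correlation between $P_u$ and $z_u$. However, $u$ has $\Omega(\ell)$ coordinates, so the correlation per coordinate is constant. We use this to recover $\vec z$ with probability $2^{-O(\ell)}$, and then amplify that probability.

### 4.1 Proof of weak recovery

**Proposition 7.** *With $n2^{O(\ell)}$ calls to the estimator of Proposition 6, one can produce a vector $\vec y\in\mathbb R^V$ such that, with probability at least $2^{-O(\ell)}$, every mode $a$ satisfies*
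$$\sum_{v\in V_a}y_v^2=1,\qquad\sum_{v\in V_a}y_vz_v=\Omega(\sqrt n).$$

*Proof.* For each $u$, take one estimate of $P_u$, clip it to $[-M_0,M_0]$ and divide by $M_0$. Call the result $F(u)$. It is computed when first needed, and then stored.

Clipping changes $P_u$ by at most $P_u^2/M_0$. Also, $\delta$ is smaller than any fixed $2^{-O(\ell)}$, and $w\ge\epsilon\ell/k$. A suitable $M_0=2^{O(\ell)}$ therefore gives $\mathbb E[z_uF(u)]\ge2\beta^w$ for some constant $\beta>0$. With probability at least $\beta^w$, we then have
$$\mathbb E_u[z_uF(u)]\ge\beta^w.$$
Fix such an $F$, and let $M=\lceil4\beta^{-4}\rceil$.

Choose a uniform coordinate $i$ among the $w$ coordinates of $u$ in mode $a$. For every other coordinate, draw $M$ independent labels and guess their signs. All guesses are correct with probability $2^{-O(\ell)}$, and we condition on this event.

For $v\in V_a$, put $v$ in coordinate $i$. Let $y_v$ be the average of $F$ times the guessed signs, over the $M^{kw-1}$ choices of sampled labels.

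Write $z_uF(u)=\sum_IF_I(u)$ for the orthogonal (Efron–Stein) decomposition. Here $F_I$ depends only on the coordinates in $I$, and has mean zero in each of them. Put
$$\Psi=\sum_IM^{-|I|}\|F_I\|^2\ge\beta^{2w}.$$
Since $|F|\le1$, the sets with $|I|>w/2$ contribute at most $M^{-w/2}\le\Psi/2$ to this sum.

Averaging a coordinate of $I$ over $M$ samples divides the second moment of $F_I$ by $M$, and it preserves orthogonality. Hence
$$\mathbb E\Big(\frac1n\sum_vy_vz_v\Big)^2=\mathbb E_i\sum_{I\not\ni i}M^{-|I|}\|F_I\|^2\ge\frac\Psi4,$$
$$\mathbb E\,\frac1n\sum_vy_v^2=\mathbb E_i\sum_IM^{-|I\setminus\{i\}|}\|F_I\|^2\le M\Psi.$$

It follows that
$$\Big(\frac1n\sum_v y_vz_v\Big)^2-\frac1{8Mn}\sum_v y_v^2$$
has mean at least $\Psi/8$. This variable is at most 1, so it is positive with probability at least $\Psi/8$. Normalize $\vec y$ on $V_a$ and guess its overall sign. In the asymmetric model, repeat the procedure independently for each mode. ∎

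### 4.2 Boosting to strong recovery

As in [1, 2], we apply one round of tensor power iteration:
$$\hat x_v=\operatorname{sign}\sum_{S\ni v}T^{\rm boost}_S\,y_{S\setminus\{v\}}.$$

**Proposition 8.** *If $\vec y$ satisfies the conclusion of Proposition 7, then with probability at least $1/2$, the vector $\hat x$ differs from $\vec z$ on an $O(\Lambda^{1-k/2})$ fraction of the coordinates.*

*Proof.* The sum has variance at most $q_0$. Its mean, multiplied by $z_v$, is
$$\rho q_0\sum_{S\ni v}\ \prod_{v'\in S\setminus\{v\}}y_{v'}z_{v'}=\Omega(\rho q_0n^{(k-1)/2}).$$
In the asymmetric model, this holds because the sum factors over the modes. In the symmetric model, it follows from Newton's identities: the first power sum of the numbers $y_{v'}z_{v'}$ is $\Omega(\sqrt n)$, and the higher power sums have absolute value at most 1.

By Chebyshev's inequality and (2), each coordinate is wrong with probability $O(\tau/n^{k-1})=O(\Lambda^{1-k/2})$. Markov's inequality finishes the proof. ∎

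### 4.3 Overall quantum method

We use reverse hypercontractivity in the following form.

**Theorem** (Mossel, Oleszkiewicz and Sen [19]). *On a finite product probability space, let $\mathsf T_a$ be the operator that resamples each coordinate independently with probability $a$. If $\varphi\ge0$, $\alpha'<\alpha<1$ and $1-a\le(1-\alpha)/(1-\alpha')$, then $\|\mathsf T_a\varphi\|_{\alpha'}\ge\|\varphi\|_\alpha$.*

Take $\alpha=-\alpha'=a/2$. For $0\le\varphi\le1$, the theorem gives $\mathbb E(\mathsf T_a\varphi)^{-a/2}\le1/\mathbb E\varphi$. By Markov's inequality,
$$\mathbb P(\mathsf T_a\varphi\le\lambda)\le\lambda^{a/2}/\mathbb E\varphi.\tag{7}$$

*Proof of Theorem 1.* Let $\ell$ be the least multiple of $k$ that is at least $\max\{(1+\epsilon)L,\ell_0\}$. Since $L=o(N)$, we have $\Lambda\to\infty$. Discard observations until
$$C_k\rho^2m\,\ell^{k/2-1}/N^{k/2}=(1+\epsilon)^{k/2-1}+o(1).$$
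We still have $\rho^2m/n\to\infty$. Choose a constant $\zeta\in(0,1/4)$ such that
$$\gamma=(1-2\zeta)^2(1-4\zeta)(1+\epsilon)^{k/2-1}>1.$$

A *trial* has three steps.

1. Replace each observation, independently with probability $2\zeta$, by a fresh null observation. The bias becomes $(1-2\zeta)\rho$.
2. Form the tensors of Section 2.2 from disjoint batches of independent Poisson sizes. Each walk tensor has mean size $(1-4\zeta)m/\nu$, and each of the other three has mean size $\zeta m$. Abort if the observations run out.
3. Run the procedures of Propositions 7 and 8.

Condition (1) holds for the new bias. The probability of aborting is $e^{-\Omega(m)}$, and $m/\ell\to\infty$. So a trial returns a vector with $o(n)$ errors with probability at least some $p_0=2^{-O(\ell)}$. This probability is taken over the input as well as the trial.

We next show that repetition works for almost every input. The null law is the average of the laws with biases $\rho$ and $-\rho$. Step 1 therefore has the same effect as two successive operations:

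- resample each observation from the planted law with probability $a=\zeta/(1-\zeta)$;
- then replace it, with probability $\zeta$, by an observation of bias $-\rho$.

The success probability given the input is thus $\mathsf T_a\varphi$, for some $0\le\varphi\le1$ with $\mathbb E\varphi\ge p_0$. By (7), it exceeds $\lambda=(p_0/n)^{2/a}$ except with probability $1/n$. We run $\lceil n/\lambda\rceil=n^{O(1)}2^{O(\ell)}$ trials, and with high probability one of them succeeds.

Output the candidate that maximizes
$$\mathrm{val}(\vec x)=\frac1m\sum_{(S,\sigma)}\sigma\,x_S$$
on the retained, unmodified observations. By Hoeffding's inequality and a union bound, with high probability all $2^N$ values are within $2\sqrt{N/m}=o(\rho)$ of their means.

In the null case the means are zero. In the planted case, the mean is $\rho\big(\prod_a\mu_a+O(1/n)\big)$, where $\mu_a$ is the average of $x_vz_v$ over $V_a$. Testing whether the best value exceeds $\rho/2$ therefore achieves detection. The best candidate has $\prod_a\mu_a=1-o(1)$, which is strong recovery.

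For exact recovery, set aside a small constant fraction of the original observations. This changes $L$ by a factor arbitrarily close to 1. Use these observations for one more round of power iteration, starting from the output above.

For a given coordinate, each observation casts a vote in $\{0,\pm1\}$. Measured against the nearby vector equivalent to $\vec z$, this vote has mean $(1-o(1))\rho k/N$ and second moment $k/N$. By Bernstein's inequality, the majority is wrong with probability $e^{-\Omega(\rho^2m/n)}$, where $m$ is now the original number of observations. A union bound applies when $\rho^2m\ge Cn\log n$.

The total time is $n^{O(1)}2^{O(\ell)}\Lambda^{(1/4+C'\epsilon)\ell}$, and $\Lambda^\ell\le n^{O(1)}(N/L)^{(1+\epsilon)L}$. Rescaling $\epsilon$ proves the theorem. ∎

## 5 Comparison with the Kikuchi threshold

We now show that a sharper norm bound for $\mathcal K_\ell$ could not give our exponent. Take the symmetric model with $k=2r$. The matrix $\mathcal K_\ell$ is indexed by $\ell$-sets, and each entry is the sum of the signs observed at the symmetric difference of its two indices.

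Fix $\ell$ and $\rho$, and suppose that $m\binom nr/\binom nk\to\mu\in(0,\infty)$. The mean degree of $\mathcal K_\ell$ then tends to $\bar d=\mu\binom\ell r$. The tests in [1, 3, 5] require the null spectrum to lie below the planted value $\rho\bar d$. Put $d_*=\kappa\mu\binom\ell{r-1}$.

**Proposition 9.** *Fix $\eta>0$. For a null input, with high probability a positive fraction of the eigenvalues of $\mathcal K_\ell$ exceed $(2-\eta)\bar d/\sqrt{d_*}$.*

*Proof.* Explore the Kikuchi graph to bounded depth from a uniform vertex. In the limit $n\to\infty$, each $r$-set that we meet lies in an independent $\mathrm{Poisson}(\mu)$ number of unseen clauses, and each of these brings $r$ new labels. The discovered clauses are therefore linearly independent over $\mathbb F_2$, and a diagonal change of basis makes all their signs positive.

Call a walk *forward* if it applies each clause in the direction that introduces its new labels. Such a walk never repeats a clause, and its endpoint determines its set of clauses. Let $\psi_j$ count the forward walks of length $j$ by their endpoint. The vectors $\psi_j$ have disjoint supports, and
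$$\mathbb E\|\psi_j\|_1=\bar d^{\,j},\qquad\langle\psi_{j+1},\mathcal K_\ell\psi_j\rangle\ge\|\psi_{j+1}\|_2^2.$$

We bound the support of $\psi_j$ by encoding each set of clauses. Put the $\ell$ initial labels on a stack, and pop one label at a time. If it completes the inputs of a clause in the set, apply that clause and push its $r$ new labels. Otherwise set the label aside.

There are $\ell+rj$ pops. Of these, $j$ apply a clause, each with at most $\binom\ell{r-1}$ choices of partners. Hence
$$\mathbb E|\operatorname{supp}\psi_j|\le\binom{\ell+rj}j\Big(\mu\binom\ell{r-1}\Big)^j\le2^\ell d_*^j.$$
By Cauchy–Schwarz, $a_j^2:=\mathbb E\|\psi_j\|_2^2\ge2^{-\ell}(\bar d^{\,2}/d_*)^j$.

Let $\psi=\sum_{j=0}^J\psi_j/a_j$. Then $\mathbb E\|\psi\|_2^2=J+1$, and
$$\mathbb E\langle\psi,\mathcal K_\ell\psi\rangle\ge2\sum_{j<J}\frac{a_{j+1}}{a_j}\ge2J\,a_J^{1/J}.$$
For a large constant $J$, the Rayleigh quotient of $\psi$ thus exceeds $(2-\eta)\bar d/\sqrt{d_*}$ with positive probability.

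Explorations from two uniform vertices are asymptotically independent. So, with high probability, a positive fraction of the vertices have both this property and a ball of radius $2J+1$ of bounded size. A greedy choice gives a linear number of such vectors, with disjoint and nonadjacent supports. The min–max principle completes the proof. ∎

Separation from $\rho\bar d$ therefore requires $\rho^2d_*\ge4$, even if a vanishing fraction of the rows and columns is deleted first. The definition of $L$ gives $\rho^2d_*\le(\ell/L)^{r-1}$ in the limit. Hence the test needs
$$\ell\ge4^{1/(r-1)}L.$$

For $k=4$, the classical power method then works in dimension $\Omega(n^{4L})$, and the runtime bounds of [1, 3] are at least $n^{L}$. Theorem 1 gives $n^{(1/4+\epsilon)L+O(1)}$. This comparison concerns $\mathcal K_\ell$ itself. We have not computed the constant for the normalized matrix of [4].

## 6 Conclusion

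A quantum computer can evaluate a long self-avoiding walk polynomial at a cost set by two second moments. For sparse tensor problems, this removes the guiding state and its superexponential overhead. It gives detection and recovery at every order $k\ge3$ and every sublinear level, for symmetric and asymmetric tensors alike. We do not know whether $C_k$ is optimal, or whether the polynomial prefactor can be made small enough for fault-tolerant hardware.

## References

1. E. Fontana, S. Omanakuttan, J. L. Kim, J. Sullivan, M. Perlin, R. Shaydulin, S. Chakrabarti. End-to-end quantum algorithms for tensor problems. arXiv:2510.07273.
2. M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4, 2020.
3. A. Schmidhuber, R. O'Donnell, R. Kothari, R. Babbush. Quartic quantum speedups for planted inference. *Phys. Rev. X*, 2025.
4. A. Schmidhuber, M. B. Hastings. The Kikuchi hierarchy is sharp for kXOR. arXiv:2607.29672.
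5. A. S. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.
6. M. B. Hastings. Accelerating classical and quantum tensor PCA. arXiv:2602.10366.
7. A. Babakhani, E. Fontana, J. L. Kim, S. Chakrabarti, R. Shaydulin. Hypergraph cycle enumeration for efficient inference of planted k-XOR with smooth trade-off. arXiv:2610.40941.
8. Z. Li. A smooth computational transition in tensor PCA. Preprint, 2025.
9. S. Mao. Near optimal algorithms for noisy k-XOR under low-degree heuristic. arXiv:2604.10457.
10. M. Gupta, W. He, R. O'Donnell, N. G. Singer. A classical quadratic speedup for planted kXOR. Preprint, 2025.
11. N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM* 42, 1995.
12. S. B. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.
13. D. W. Berry. High-order quantum algorithm for solving linear differential equations. *J. Phys. A* 47, 2014.
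14. T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, M. Szegedy. Quantum query complexity of state conversion. *FOCS*, 2011.
15. J. Li. A new quantum linear system algorithm beyond the condition number and its application to solving multivariate polynomial systems. arXiv:2510.05588.
16. A. M. Dalzell, J. Li, Y. Su. Faster quantum linear system solver beyond the condition number. arXiv:2607.07691.
17. G. X. Viennot. Heaps of pieces, I: basic definitions and combinatorial lemmas. *Lecture Notes in Mathematics* 1234, 1986.
18. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.
19. E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.* 23, 2013.
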